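\documentclass[10pt,reqno]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\HS}{\mathrm{HS}}

\title{A mean--variance proof of Hoeffding inequalities\\for Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

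\begin{document}
\maketitle

\begin{abstract}
We derive the sharp Hoeffding inequality of \citet{fan2021} for Markov chains on general state spaces from one elementary differential inequality. A function is measured by its squared mean plus a weighted variance. Each transition of the chain allows the weight to be raised at no cost. We lower it again continuously while multiplying by the exponential of the observable, and bound the derivative by completing a square and applying Cauchy--Schwarz in the plane. This replaces the resolvent criterion, the positivity check and the convexity reduction in the short proof of \citet{kachaiev2026}. The classical Hoeffding lemma is not used, and comes out as a special case. With other weights, the argument gives the optimal sub-Gaussian variance proxy for every sample size. Combined with the multivariate Golden--Thompson inequality, it also gives the sharp matrix Hoeffding inequality of \citet{song2026}.
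\end{abstract}

\section{Introduction}

Consider a Markov chain \((X_t)_{t\ge1}\) with kernel \(P\) on a measurable space \(\cX\), started from an invariant distribution \(\pi\). For measurable observables \(f_t:\cX\to[a_t,b_t]\), we study the upper tail of
\[
S_n:=\sum_{t=1}^n\bigl(f_t(X_t)-\pi(f_t)\bigr).
\]
Let \(\lambda\) be the norm of \(P\) on the mean-zero functions in \(L^2(\pi)\). When \(\lambda<1\), \citet[Theorem~1]{fan2021} proved that
\begin{equation}\label{eq:main}
\bbP_\pi\{S_n\ge\varepsilon\}
\le\exp\left(-\frac{1-\lambda}{1+\lambda}\cdot\frac{2\varepsilon^2}{\sum_{t=1}^n(b_t-a_t)^2}\right),
\qquad\varepsilon>0.
\end{equation}
At \(\lambda=0\) this is the inequality of \citet{hoeffding1963}. The factor \((1-\lambda)/(1+\lambda)\) is best possible.

\medskip
Spectral tail bounds for finite reversible chains go back to \citet{gillman1998}, \citet{dinwoodie1995} and \citet{lezaud1998}. \citet{leon2004} found the optimal constant in that setting by comparison with a two-state chain. \citet{miasojedow2014} carried their method to general state spaces and nonreversible kernels, and \citet{fan2021} allowed the observable to vary with time. Simpler arguments are available if one gives up the optimal constant; see \citet{healy2008}, \citet{wagner2008}, \citet{chung2012} and \citet{rao2019}. The simplest earlier proof of \eqref{eq:main} that we know is due to \citet{kachaiev2026}. It bounds the moment generating function (MGF) by a product of operator norms, and estimates each norm through a resolvent condition that is eventually reduced to Hoeffding's lemma.

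\medskip
This note gives a more elementary proof. The MGF is obtained by applying \(P\) and multiplying by \(e^{\theta f_t}\) in alternation, and we follow the quantity
\[
\pi(h)^2+\rho\,\Var_\pi(h)
\]
through these operations. An application of \(P\) lets us raise the weight \(\rho\) from \(\lambda\) to \(1/\lambda\); this is a known step in different notation. The new step is to carry out the multiplication gradually while the weight returns to \(\lambda\). Differentiating along this path gives a short estimate that already has the sharp constant. Section~\ref{sec:comparison} says which parts of the earlier proofs this removes and which ideas are borrowed.

\medskip
The estimate, Lemma~\ref{lem:flow}, holds between any two weights and in any real Hilbert space. Varying the weights gives the optimal variance proxy at each fixed \(n\) (Proposition~\ref{prop:finite}). Changing the space gives the matrix inequalities of \citet{neeman2024} and \citet{kachaiev2026}, in the stronger form due to \citet{song2026} (Theorem~\ref{thm:matrix}). Neither extension is needed for the proof of \eqref{eq:main}.

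\section{The scalar inequality}\label{sec:scalar}

\paragraph{Notation.}
All Hilbert spaces are real. For \(h\in L^2(\pi)\), put \(\pi(h):=\int h\,d\pi\) and \(\Pi h:=\pi(h)\mathbf 1\), so that \(\Var_\pi(h)=\norm{h-\Pi h}^2\). The symbol \(\preceq\) denotes the usual order on self-adjoint operators. We abbreviate \(\ell_t:=b_t-a_t\).

\paragraph{Setup.}
The kernel acts on \(L^2(\pi)\) by \((Ph)(x)=\int h(y)\,P(x,dy)\). Suppose that \(\norm{P-\Pi}\le\lambda\). Since \(\pi\) is invariant and \(P\mathbf 1=\mathbf 1\),
\begin{equation}\label{eq:gap}
\pi(Ph)=\pi(h),\qquad \Var_\pi(Ph)\le\lambda^2\Var_\pi(h).
\end{equation}
For \(0<r\le1\), define
\begin{equation}\label{eq:V}
V_r(h):=\norm{\Pi h}^2+\frac{1-r}{r}\,\norm{h-\Pi h}^2 .
\end{equation}
This definition makes sense for any orthogonal projection \(\Pi\) on a Hilbert space.

\begin{theorem}[\citealp{fan2021}]\label{thm:scalar}
Let \((X_t)_{t\ge1}\) be a stationary Markov chain on a measurable space \(\cX\), with invariant law \(\pi\) and \(\norm{P-\Pi}\le\lambda<1\). Let \(f_t:\cX\to[a_t,b_t]\) be measurable, with \(a_t<b_t\). Then
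\begin{equation}\label{eq:mgf}
\bbE_\pi e^{\theta S_n}\le\exp\left(\frac{1+\lambda}{1-\lambda}\cdot\frac{\theta^2}{8}\sum_{t=1}^n\ell_t^2\right)
\qquad\text{for all }\theta\in\bbR,
\end{equation}
and \eqref{eq:main} holds for all \(\varepsilon>0\).
\end{theorem}

We deduce the theorem from a single lemma, which is proved directly afterwards.

\begin{proof}
Subtracting constants, assume \(\pi(f_t)=0\). Assume also \(\lambda>0\), since the case \(\lambda=0\) follows by letting \(\lambda\downarrow0\). Define
\begin{equation}\label{eq:recursion}
g_{n+1}:=\mathbf 1,\qquad g_t:=e^{\theta f_t}Pg_{t+1}\quad(1\le t\le n).
\end{equation}
By the Markov property, \(\bbE_\pi e^{\theta S_n}=\pi(g_1)\). Take
\begin{equation}\label{eq:pq}
p:=\frac{\lambda}{1+\lambda},\qquad q:=\frac1{1+\lambda},
\qquad\text{so that}\qquad q-p=\frac{1-\lambda}{1+\lambda}.
\end{equation}
The variance has weight \(1/\lambda\) in \(V_p\) and weight \(\lambda\) in \(V_q\). Hence \eqref{eq:gap} gives
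\begin{equation}\label{eq:transition}
V_p(Ph)\le V_q(h).
\end{equation}
Apply Lemma~\ref{lem:flow} below, with \(T\) the multiplication by \(\theta f_t\), and then \eqref{eq:transition}:
\begin{equation}\label{eq:step}
V_q(g_t)\le\exp\left(\frac{\theta^2\ell_t^2}{4(q-p)}\right)V_q(g_{t+1}).
\end{equation}
Since \(\pi(g_1)^2\le V_q(g_1)\) and \(V_q(\mathbf 1)=1\), iterating and taking the square root proves \eqref{eq:mgf}. Markov's inequality for \(e^{\theta S_n}\), with \(\theta=4(q-p)\varepsilon/\sum_t\ell_t^2\), gives \eqref{eq:main}.
\end{proof}

\begin{lemma}[Moving the weight]\label{lem:flow}
Let \(\Pi\ne0\) be an orthogonal projection on a real Hilbert space. Let \(T\) be a bounded self-adjoint operator with \(aI\preceq T\preceq bI\) and \(\Pi T\Pi=0\). Then, for all \(0<p<q\le1\) and all vectors \(h\),
\[
V_q(e^Th)\le\exp\left(\frac{(b-a)^2}{4(q-p)}\right)V_p(h).
\]
\end{lemma}

\begin{proof}
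If \(\Pi=I\), then \(T=0\) and the claim is trivial. Otherwise, for \(r\in[p,q]\), put
\[
B:=\frac{T}{q-p},\qquad \delta:=\frac{b-a}{q-p},\qquad
h_r:=e^{(r-p)B}h,\qquad \Phi(r):=V_r(h_r).
\]
As \(h_p=h\) and \(h_q=e^Th\), it suffices to show that \(\Phi'\le\delta^2\Phi/4\).

Fix \(r\) and write \(h_r=mu+\sigma v\), with \(m,\sigma\in\bbR\) and unit vectors \(u\in\Ran\Pi\), \(v\in\ker\Pi\). Since \(\la u,Bu\ra=0\), the quadratic form of \(B\) on the span of \(u\) and \(v\) has matrix
\[
\begin{pmatrix}0&\alpha\\ \alpha&\beta\end{pmatrix},
\qquad \alpha:=\la u,Bv\ra,\quad \beta:=\la v,Bv\ra .
\]
The two eigenvalues differ by \(\sqrt{4\alpha^2+\beta^2}\). They are values of this form at unit vectors, so they lie in an interval of length \(\delta\). Thus
\begin{equation}\label{eq:spread}
4\alpha^2+\beta^2\le\delta^2 .
\end{equation}
Now differentiate \eqref{eq:V}, using \(\frac{d}{dr}h_r=Bh_r\):
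\begin{align*}
\Phi'(r)
&=2\la mu,Bh_r\ra+2\,\frac{1-r}{r}\la\sigma v,Bh_r\ra-\frac{\sigma^2}{r^2}\\
&=\frac{2\sigma}{r}\bigl(m\alpha+(1-r)\sigma\beta\bigr)-\frac{\sigma^2}{r^2}\\
&\le\bigl(m\alpha+(1-r)\sigma\beta\bigr)^2
&&\text{(completing the square)}\\
&\le\bigl(\alpha^2+r(1-r)\beta^2\bigr)\Bigl(m^2+\frac{1-r}{r}\,\sigma^2\Bigr)
&&\text{(Cauchy--Schwarz).}
\end{align*}
The second factor is \(\Phi(r)\). The first is at most \(\delta^2/4\), by \(r(1-r)\le1/4\) and \eqref{eq:spread}.
\end{proof}

The proof of Theorem~\ref{thm:scalar} is now complete.

\begin{remark}[Hoeffding's lemma]\label{rem:hoeffding}
Let \(T\) be the multiplication by a centered function \(f:\cX\to[a,b]\). Taking \(h=\mathbf 1\), \(q=1\) and \(p\downarrow0\) in Lemma~\ref{lem:flow} gives the classical bound \(\pi(e^f)\le e^{(b-a)^2/8}\). So under independence each observable may use the whole interval \((0,1]\). Under dependence it uses the subinterval \eqref{eq:pq}, whose length is the factor in \eqref{eq:main}.
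\end{remark}

\begin{remark}[Choice of the weight]
For a positive weight \(\rho(r)\) with \(\rho'<0\), the same computation gives \(\Phi'\le\frac{(1+\rho)^2}{-\rho'}\cdot\frac{\delta^2}{4}\,\Phi\). The coefficient is constant exactly when \(1/(1+\rho)\) is affine in \(r\). This is the reason for taking \(\rho=(1-r)/r\).
\end{remark}

\subsection{The optimal variance proxy at a fixed time}

Letting the interval \([p,q]\) depend on \(t\) improves \eqref{eq:mgf} to a bound whose constant is optimal for every \(n\) and every choice of ranges. We have not seen this statement in the literature.

\begin{proposition}[Exact variance proxy]\label{prop:finite}
Under the assumptions of Theorem~\ref{thm:scalar}, for all \(\theta\in\bbR\),
\begin{equation}\label{eq:finite}
\bbE_\pi e^{\theta S_n}\le e^{\theta^2\Sigma_n^2/2},
\qquad\text{where}\quad
\Sigma_n^2:=\frac14\sum_{s,t=1}^n\lambda^{|s-t|}\ell_s\ell_t .
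\end{equation}
For given \(n\), \(\lambda\) and \(\ell_1,\dots,\ell_n\), no number smaller than \(\Sigma_n^2\) works for all such chains and observables.
\end{proposition}

\begin{proof}
As before, assume \(\pi(f_t)=0\) and \(\lambda>0\), and define \(g_t\) by \eqref{eq:recursion}. With \(s\) ranging over \(\{1,\dots,n\}\), put
\[
L_t:=\sum_{s<t}\lambda^{t-s}\ell_s,\quad
R_t:=\sum_{s>t}\lambda^{s-t}\ell_s,\quad
W_t:=L_t+\ell_t+R_t,\quad
p_t:=\frac{R_t}{W_t},\quad
q_t:=\frac{R_t+\ell_t}{W_t}.
\]
For \(t<n\) we have \(L_{t+1}=\lambda(L_t+\ell_t)\) and \(R_t=\lambda(R_{t+1}+\ell_{t+1})\), and therefore
\[
\frac{1-q_{t+1}}{q_{t+1}}=\frac{L_{t+1}}{R_{t+1}+\ell_{t+1}}=\lambda^2\,\frac{1-p_t}{p_t}.
\]
By \eqref{eq:gap}, this gives \(V_{p_t}(Ph)\le V_{q_{t+1}}(h)\). Since \(q_t-p_t=\ell_t/W_t\), Lemma~\ref{lem:flow} yields
\[
V_{q_t}(g_t)\le e^{\theta^2\ell_tW_t/4}\,V_{q_{t+1}}(g_{t+1}),\qquad t<n.
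\]
For \(t=n\), the lemma with \(h=\mathbf 1\) and \(p\downarrow0\) yields \(V_{q_n}(g_n)\le e^{\theta^2\ell_nW_n/4}\). Now \eqref{eq:finite} follows from \(\pi(g_1)^2\le V_{q_1}(g_1)\) and \(\sum_t\ell_tW_t=4\Sigma_n^2\).

For optimality, take the chain on \(\{-1,1\}\) that changes sign with probability \((1-\lambda)/2\), and let \(f_t(-1)=a_t\), \(f_t(1)=b_t\). Then \(\norm{P-\Pi}=\lambda\) and \(\bbE_\pi X_sX_t=\lambda^{|s-t|}\), so \(\Var(S_n)=\Sigma_n^2\). The two sides of \eqref{eq:finite} thus agree to second order at \(\theta=0\).
\end{proof}

Because \(\ell_s\ell_t\le(\ell_s^2+\ell_t^2)/2\) and \(\sum_{k\in\mathbb Z}\lambda^{|k|}=(1+\lambda)/(1-\lambda)\), the bound \eqref{eq:finite} implies \eqref{eq:mgf}. Its constant is strictly smaller whenever \(\lambda>0\).

\subsection{Comparison with earlier proofs}\label{sec:comparison}

The recursion \eqref{eq:recursion} is the usual Feynman--Kac representation, and \eqref{eq:transition} is also known. To see the latter, let \(Q_\lambda:=\Pi+\lambda(I-\Pi)\) be the operator of \citet{leon2004}. For the values \eqref{eq:pq},
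\[
V_q(h)=\la h,Q_\lambda h\ra,\qquad V_p(h)=\la h,Q_\lambda^{-1}h\ra .
\]
So \eqref{eq:transition} says that \(Q_\lambda^{-1/2}PQ_\lambda^{-1/2}\) is a contraction. This is the factorization in \citet[Lemma~2]{kachaiev2026}, which reproves the product bound of \citet[Lemma~3.5]{miasojedow2014} and \citet[Lemma~6]{fan2021}. For the same values of \(p\) and \(q\), Lemma~\ref{lem:flow} is equivalent to the one-step estimate
\begin{equation}\label{eq:onestep}
\norm{Q_\lambda^{1/2}e^TQ_\lambda^{1/2}}\le\exp\left(\frac{1+\lambda}{1-\lambda}\cdot\frac{(b-a)^2}{8}\right).
\end{equation}

Most of the work in the earlier proofs goes into \eqref{eq:onestep}. \citet{fan2021} express the norm as the growth rate of an MGF, compare with a two-state chain, and estimate the Perron eigenvalue of the tilted two-state kernel. \citet[Lemma~3 and Proposition~4]{kachaiev2026} shortens this to five steps:
\begin{enumerate}
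\item a resolvent criterion for a rank-one perturbation;
\item a calculus argument showing that the proposed bound lies above the unperturbed spectrum;
\item a convexity argument that moves the observable to the endpoints of its range;
\item a rewriting of the resulting quadratic condition in terms of a new Bernoulli law;
\item the weighted AM--GM inequality and Hoeffding's lemma for that law.
\end{enumerate}
None of these steps occurs above. Once the weight is allowed to move, the estimate becomes infinitesimal, and it involves only two matrix entries of \(T\) rather than the operator \(e^T\). Boundedness enters only through \eqref{eq:spread}. The constant comes from integration and does not have to be guessed and then verified.

\medskip
Two further ideas come from earlier work. Following the constant and mean-zero parts of a vector is standard for expander walks \citep{healy2008,wagner2008,chung2012,garg2018}. Those arguments bound the blocks of the exponential separately, which loses in the constant. Differentiating a norm whose parameter moves along a semigroup is the method by which \citet{gross1975} derived hypercontractivity from the logarithmic Sobolev inequality. There the parameter is a Lebesgue exponent, while here it is the weight of the variance.

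\section{Matrix-valued observables}\label{sec:matrix}

Lemma~\ref{lem:flow} applies without change to random matrices. The only new feature is a unitary rotation in each step. We perform it at \(r=1/2\), where \(V_r\) is the squared Hilbert norm and is therefore unaffected.

\paragraph{Earlier work.}
\citet{garg2018} introduced the use of a multivariate Golden--Thompson inequality to turn the matrix MGF of a Markov chain into a product of operators, and we follow that reduction. For real symmetric matrices, \citet{neeman2024} proved the bound below with \(d^{2-\pi/4}\) in place of \(d\) and \(\pi^2/8\) in place of \(2\). \citet[Theorem~6]{kachaiev2026} obtained the same constants for complex Hermitian matrices. The version stated here implies both and is due to \citet{song2026}, who used the trace inequality of \citet{sutter2017}, as we do. Our contribution is the proof of the product estimate \eqref{eq:product}.

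\paragraph{Setup.}
Let \(\bbH_d\) be the space of complex Hermitian \(d\times d\) matrices, viewed as a real Hilbert space with inner product \(\Tr(GH)\). Let \(\cH:=L^2(\pi;\bbH_d)\). The operators \(P\) and \(\Pi\) act on \(\cH\) coordinatewise in an orthonormal basis of \(\bbH_d\), and \(V_r\) is defined by \eqref{eq:V}. Summing over coordinates shows that \eqref{eq:transition} holds on \(\cH\).

We use one external result. Write \(\norm{A}_{\HS}^2:=\Tr(AA^*)\). There is a fixed probability density \(\omega\) on \(\bbR\) such that, for all \(H_1,\dots,H_n\in\bbH_d\),
\begin{equation}\label{eq:gt}
\Tr\exp\Bigl(\sum_{t=1}^nH_t\Bigr)
\le\int_\bbR\Bigl\|\prod_{t=1}^ne^{(1+is)H_t/2}\Bigr\|_{\HS}^2\,\omega(s)\,ds .
\end{equation}
This is \citet[Corollary~3.3]{sutter2017} for the Schatten \(2\)-norm and the matrices \(H_t/2\), followed by Jensen's inequality.

\begin{theorem}[\citealp{song2026}]\label{thm:matrix}
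Let the chain be as in Theorem~\ref{thm:scalar}. Let \(F_t:\cX\to\bbH_d\) be measurable, with \(\pi(F_t)=0\) and \(a_tI_d\preceq F_t(x)\preceq b_tI_d\) for all \(x\), where \(a_t<b_t\). Then, for all \(\varepsilon>0\), the largest eigenvalue of the sum satisfies
\[
\bbP_\pi\Bigl\{\lambda_{\max}\Bigl(\sum_{t=1}^nF_t(X_t)\Bigr)\ge\varepsilon\Bigr\}
\le d\,\exp\left(-\frac{1-\lambda}{1+\lambda}\cdot\frac{2\varepsilon^2}{\sum_{t=1}^n(b_t-a_t)^2}\right).
\]
\end{theorem}

\begin{proof}
Again assume \(\lambda>0\), and take \(p,q\) from \eqref{eq:pq}. Fix \(\theta>0\) and \(s\in\bbR\), and define
\[
A_t:=e^{(1+is)\theta F_t/2},\qquad G_{n+1}:=I_d,\qquad G_t:=A_t\,(PG_{t+1})\,A_t^*\in\cH .
\]
By the Markov property, \(\bbE_\pi\norm{A_1(X_1)\cdots A_n(X_n)}_{\HS}^2=\Tr\pi(G_1)\). Introduce two operators on \(\cH\):
\[
T_tG:=\frac\theta4\,(F_tG+GF_t),\qquad U_tG:=e^{is\theta F_t/2}\,G\,e^{-is\theta F_t/2}.
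\]
Since \(e^{T_t}G=e^{\theta F_t/4}Ge^{\theta F_t/4}\), the recursion reads
\[
G_t=e^{T_t}\,U_t\,e^{T_t}\,PG_{t+1}.
\]
The operator \(U_t\) is an isometry, so it preserves \(V_{1/2}=\norm{\cdot}^2\). The operator \(T_t\) is self-adjoint by cyclicity of the trace, and \(\Pi T_t\Pi=0\) because \(\pi(F_t)=0\). Moreover \(\la G,T_tG\ra=\frac\theta2\int\Tr(F_tG^2)\,d\pi\), so \(\frac{\theta a_t}{2}I\preceq T_t\preceq\frac{\theta b_t}{2}I\).

Apply Lemma~\ref{lem:flow} on \([p,1/2]\) to the right-hand factor \(e^{T_t}\), and on \([1/2,q]\) to the left-hand one. Both intervals have length \((q-p)/2\), so each application contributes the factor \(\exp\bigl(\theta^2\ell_t^2/(8(q-p))\bigr)\). Together with \eqref{eq:transition}, this proves \eqref{eq:step} for the sequence \((G_t)\). Since \(V_q(G_{n+1})=d\) and \((\Tr\pi(G_1))^2\le d\,\norm{\pi(G_1)}_{\HS}^2\le d\,V_q(G_1)\), we obtain
\begin{equation}\label{eq:product}
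\bbE_\pi\Bigl\|\prod_{t=1}^ne^{(1+is)\theta F_t(X_t)/2}\Bigr\|_{\HS}^2
\le d\,\exp\left(\frac{1+\lambda}{1-\lambda}\cdot\frac{\theta^2}{8}\sum_{t=1}^n\ell_t^2\right).
\end{equation}
The right-hand side does not depend on \(s\). By \eqref{eq:gt} and Tonelli's theorem, it also bounds \(\bbE_\pi\Tr\exp\bigl(\theta\sum_tF_t(X_t)\bigr)\). Finally, \(e^{\lambda_{\max}(H)}\le\Tr e^H\) for \(H\in\bbH_d\), so Markov's inequality with \(\theta=4(q-p)\varepsilon/\sum_t\ell_t^2\) gives the theorem.
\end{proof}

\section{Conclusions}

The sharp Hoeffding inequality for Markov chains follows from two facts about the forms \(V_r\). A transition moves the parameter from \(q\) back to \(p\) at no cost, and an observable moves it forward at a logarithmic cost proportional to \(1/(q-p)\). We leave two questions open. One is whether Theorem~\ref{thm:matrix} holds with the variance proxy of Proposition~\ref{prop:finite}; our proof does not give this, because the intervals \([p_t,q_t]\) need not contain \(1/2\). The other is whether sharp Bernstein-type constants can be obtained by also bounding the entry \(\alpha\) in Lemma~\ref{lem:flow} through the variance of the observable.

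\end{document}
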